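# Continuity equations with rough sinks for a crowd driven by a BV field

Claude

*Autonomous unpublished manuscript*

**Abstract.** A crowd is transported by a field that depends on the crowd itself, and each agent is removed when it first touches a sink. Bagagiolo, Festa and Marzufero proved existence for Lipschitz fields and a $C^1$ sink, assuming a uniformly Lipschitz arrival time. For the same initial data, namely bounded densities with compact support, we prove existence with no assumption on the arrival time. The field need only be bounded and BV in space, with divergence bounded from below, and depend continuously on the crowd. The sink may be moving or fractal, provided that its interior has positive lower density at its points. We also treat the system with sinks and sources of the optimal visiting problem, when the fields before and after a switch agree near the target. The main step is to show that, for a bounded BV field with arbitrary divergence, almost no trajectory of a flow with bounded density grazes such a sink. Existence can fail for fields lying in $W^{s,1}_{\rm loc}$ for all $s<1$, and for sinks whose density decays logarithmically.

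## 1. Introduction

This paper concerns a crowd that moves in $\mathbb R^d$ and loses each agent at its first contact with a region, the *sink*. Bagagiolo, Festa and Marzufero [6] proposed this model as the building block of a mean-field optimal visiting problem, in which agents change a discrete label on reaching a target.

The problem is the following. Let $m_0$ be a bounded density with compact support. A curve of measures $\mu$ determines the dynamics
$$y'(t)=b[\mu](y(t),t),\qquad y(0)=x,$$
with flow $\Phi(x,t)$ and first arrival time $t_x$ at the sink. The surviving agents have distribution
$$\tilde\mu(t)=\Phi(\cdot,t)\#\big(m_0\,\mathbb 1_{\{t_x>t\}}\big),\tag{1.1}$$
and a solution is a fixed point of $\mu\mapsto\tilde\mu$.

The main result of [6] (Theorem 4.5 in the arXiv version) gives a fixed point when the field is Lipschitz in space, the sink has compact $C^1$ boundary, and $x\mapsto t_x$ is Lipschitz uniformly in $\mu$. The authors leave the last hypothesis for future investigation. They observe that the field of a game is the gradient of a value function, which calls for weaker regularity assumptions, and they list sources among the open points.

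A toy example shows how restrictive the hypothesis on $t_x$ is. Take the constant field $(1,0)$ in the plane and the unit disc as sink. Then $t_x=-x_1-\sqrt{1-x_2^2}$ upstream of the disc, which is not Lipschitz. The loss comes from the trajectories that *graze* the disc, that is, touch it without entering. An arbitrarily small change of the field can save such a trajectory. This is harmless here, because these trajectories carry no mass. When they do carry mass, there may be no solution (Section 5).

We call a sink *thick* if its interior has positive lower density at its points, up to a negligible set (Definition 2.3). We prove the following.

* For a bounded field in $L^1_tBV_{x,\rm loc}$, almost no trajectory of a flow with bounded density grazes a thick sink (Theorem 3.5). Nothing is assumed on the divergence.
* If moreover the divergence is bounded from below, the linear equation with a thick sink has exactly one nonnegative bounded weak solution (Theorem 4.3).
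* For such fields, with the bounds on the field and on its divergence uniform in $\mu$ and with continuous dependence on $\mu$ in $L^1_{\rm loc}$, the map (1.1) has a fixed point for every thick sink (Theorem 4.5). Under the further hypotheses (H2) and (H3) of §4.2, the same theorem covers sinks depending on the crowd and systems with sources.

For the linear problem with BV fields and bounded divergence, well-posedness on Lipschitz domains is due to Crippa, Donadello and Spinolo [13]. Crippa, De Rosa, Inversi and Nesi [12] weakened the BV assumption near the outflow and tangential parts of the boundary. These works allow signed solutions and inflow data. They rest on normal traces, whereas a thick sink need not have a normal.

The result closest to Theorem 3.5 is due to Boarotto, Caravenna, Rossi and Vittone [11]. For Lipschitz fields, they show that the set swept out by a set $S$ has negligible boundary, under a density condition on $S$ weaker than ours. The use of densities for such questions is therefore theirs. The difficulty here is that the flow of a BV field can be discontinuous and can open a vacuum.

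For rough fields, lower semicontinuity of hitting times is proved in [3]. A nonlinear one-dimensional model with absorption at the boundary is studied in [15], and a mean-field visiting game on a network in [7].

We borrow Alberti's rank-one theorem [1] and the anisotropic kernels of Bouchut, Ambrosio and Alberti [2, 4]. The comparison of a BV field along a trajectory with a monotone function of one variable is inspired by [8, 9].

Section 2 introduces flows and sinks, and Section 3 rules out grazing. Section 4 contains the main results on the continuity equation. Section 5 tests the hypotheses on three examples.

## 2. Regular flows and thick sinks

For $E\subset\mathbb R^d\times[0,T]$ we write $E(t)$ for the slice at time $t$, and $E^\circ$, $\partial E$ for the relative interior and boundary. All fields are Borel and bounded by a constant $M$. A *BV field* is one that belongs to $L^1(0,T;BV_{\rm loc}(\mathbb R^d;\mathbb R^d))$. Let $\Gamma$ be the space of $M$-Lipschitz curves $[0,T]\to\mathbb R^d$ with the uniform distance, and let $e_t(\gamma)=\gamma(t)$.

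**Definition 2.1.** A *regular flow* of $b$ is a compactly supported finite positive measure $\eta$ on $\Gamma$, concentrated on solutions of $\gamma'=b(\gamma,t)$, such that $e_t\#\eta\le K\mathcal L^d$ for some $K$ and all $t$.

Restrictions and finite sums of regular flows of $b$ are regular flows of $b$. The next facts are standard [2, 4] and do not need BV regularity.

**Lemma 2.2.**

1. *Let $b_i\to b$ in $L^1_{\rm loc}$. Regular flows of $b_i$ with a common constant $K$, starting in a common ball, converge weakly along a subsequence to a regular flow of $b$ with constant $K$.*
2. *If $\operatorname{div}b\ge-\kappa$ with $\kappa\ge0$, every bounded compactly supported density $m$ is the initial law of a regular flow with $K=e^{\kappa T}\|m\|_\infty$.*
3. *If $\mathcal H^d(E)=0$, the graph of almost every curve of a regular flow avoids $E$.*

*Proof.* (1) The curves lie in a compact subset of $\Gamma$ and stay in a ball $B$. For continuous $c$,
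$$\int\Big|\gamma(t)-\gamma(0)-\int_0^tc(\gamma(s),s)\,ds\Big|\,d\eta_i\le K\|b_i-c\|_{L^1(B\times[0,T])}.$$
Pass to a weak limit, which inherits the constant $K$, and then let $c\to b$ in $L^1(B\times[0,T])$.

(2) Mollify $b$ in space, bound the Jacobian of the flow from below by $e^{-\kappa T}$, and use (1).

(3) If the graph of $\gamma$ meets a set of diameter $r$ containing $(x,t)$, then $|\gamma(t)-x|\le(1+M)r$. These curves have measure at most $Cr^d$. Sum over a covering of $E$. ∎

For a relatively open set $\mathcal O$, put
$$\Theta_r^{\mathcal O}(x,t)=r^{-d}\mathcal L^d\big(\mathcal O(t)\cap B_r(x)\big).$$
By Fatou's lemma, this function is lower semicontinuous in $(x,t)$.

**Definition 2.3.** A closed set $\mathcal S\subset\mathbb R^d\times[0,T]$ is a *thick sink* if
$$\liminf_{r\to0}\Theta_r^{\mathcal S^\circ}(x,t)>0\qquad\text{for }\mathcal H^d\text{-a.e. }(x,t)\in\mathcal S .$$

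By the Lebesgue density theorem, a thick sink satisfies
$$\mathcal L^d\big((\partial\mathcal S)(t)\big)=0\qquad\text{for every }t.\tag{2.1}$$

**Remark 1.** A constant sink $S\times[0,T]$ is thick if the interior of $S$ has positive lower density at $\mathcal H^{d-1}$-almost every point of $\partial S$. Closures of Lipschitz domains and the closed Koch snowflake have this property at every boundary point. They remain thick when translated along any continuous curve.

With $\inf\emptyset=+\infty$, the first arrival time and the first entrance time of a curve are
$$\tau(\gamma)=\inf\{t:(\gamma(t),t)\in\mathcal S\},\qquad \tau^\circ(\gamma)=\inf\{t:(\gamma(t),t)\in\mathcal S^\circ\}.$$

## 3. The first arrival time for a BV field

For the curves that do not enter $\mathcal S^\circ$, this set is a vacuum. We show that at small scales a typical curve never has a fixed fraction of vacuum around it.

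Let $\eta$ be a regular flow of a BV field $b$. Multiplying $\eta$ by a constant and cutting off $b$, we assume that $K=1$ and that $b$ has compact support. Outside $[0,T]$ we prolong $b$ by zero and the curves by constants. Let $\rho(\cdot,t)\le1$ be the density of $e_t\#\eta$, defined pointwise as the upper limit of its averages on balls. Then $\partial_t\rho+\operatorname{div}(b\rho)=0$ on $\mathbb R^{d+1}$.

The spatial derivative $Db$ is a finite measure on $\mathbb R^{d+1}$. Alberti's theorem [1] says that the singular part of the derivative of a BV map has a density of rank one with respect to its variation. Applied at almost every time, it gives
$$Db=\nabla b\,\mathcal L^{d+1}+\Xi\,\lambda,\qquad \Xi\in\mathcal R:=\{\xi\otimes\nu:|\xi|=|\nu|=1\}\quad\lambda\text{-a.e.},$$
where $\nabla b\in L^1$ and $\lambda$ is a finite positive measure.

### 3.1. Two estimates for the density

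For a kernel $0\le\phi\in C_c^1$ of integral one, set $\rho^\epsilon(x,t)=\int\rho(x+\epsilon z,t)\phi(z)\,dz$. This function is Lipschitz in $(x,t)$, and almost everywhere
$$R^\epsilon:=\partial_t\rho^\epsilon+b\cdot D_x\rho^\epsilon=\int\rho(x+\epsilon z,t)\,\frac{b(x+\epsilon z,t)-b(x,t)}{\epsilon}\cdot D\phi(z)\,dz.\tag{3.1}$$
Since the laws $e_t\#\eta$ are absolutely continuous, $R^\epsilon$ is the derivative of $\rho^\epsilon$ along $\eta$-almost every curve.

**Lemma 3.1.** *There is $C_0$ such that, for all $a\in(0,1)$ and all finite sets $J\subset\mathbb R$,*
$$\eta\Big\{\gamma:\min_{t\in J}\rho(\gamma(t),t)<a\Big\}\le C_0\,a^{1/(2d)}.$$

*Proof.* The curves with $\rho(\gamma(0),0)\le2a$ have measure at most $Ca$. For almost every curve, $\rho^\epsilon(\gamma(t),t)\to\rho(\gamma(t),t)$ at all $t\in J\cup\{0\}$. Along almost every remaining curve of the set in question, $\min(\rho^\epsilon,2a)$ therefore has variation at least $a$ for small $\epsilon$. By Fatou's lemma it suffices to prove
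$$\iint f\,|R^\epsilon|\,dx\,dt\le Ca^{1+1/(2d)}|Db|(\mathbb R^{d+1}),\qquad f=\rho\,\mathbb 1_{\{\rho^\epsilon<2a\}}.\tag{3.2}$$

Take $\phi=c(1-|z|^2)_+^{2d}$, so that $|D\phi|\le C\phi^{1-1/(2d)}$. Fix $t$ and set $k(x,y)=\epsilon^{-d}\rho(y)|D\phi((y-x)/\epsilon)|$. Then $k\le C\epsilon^{-d}$, and Hölder's inequality gives
$$\int k(x,y)\,dy\le Ca^{1-1/(2d)}\qquad\text{whenever }f(x)>0.$$

Tile $\mathbb R^d$ by cubes $Q$ of diameter $\epsilon/2$. Since $\phi$ is bounded below on $B_{1/2}$, we have $\int_Qf\le Ca\epsilon^d$. Let $B$ be the ball of radius $2\epsilon$ concentric with $Q$, let $b_B$ be the mean of $b$ on $B$, and let $V=|Db(\cdot,t)|(B)$. The Sobolev–Poincaré and Hölder inequalities give
$$\int_Bg\,|b-b_B|\le CV\Big(\int_Bg\Big)^{1/d}\qquad\text{for }0\le g\le1.$$
We apply this to $f\mathbb 1_Q$ and to a multiple of $\epsilon^dk(x,\cdot)$, and obtain
$$\begin{aligned}\int_Qf|R^\epsilon|&\le\frac1\epsilon\int_Qf(x)\int_Bk(x,y)\big(|b(x)-b_B|+|b(y)-b_B|\big)\,dy\,dx\\&\le CV\Big(a^{1-\frac1{2d}}\,a^{\frac1d}+a\,a^{(1-\frac1{2d})\frac1d}\Big)\le CVa^{1+\frac1{2d}}.\end{aligned}$$
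The balls have bounded overlap. Summing and integrating in time gives (3.2). ∎

To detect the vacuum we use
$$w=\chi(\rho),\qquad \chi(s)=(1-s/a)_+^2 .$$
Thus $w=1$ where $\rho=0$, $w=0$ where $\rho\ge a$, and $\rho\ge\frac a2(1-w)$ everywhere.

**Lemma 3.2.** *For every $\varepsilon'>0$ there is $C_1=C_1(d,a,\varepsilon')$ such that, for all $A\in\mathcal R$ with $\operatorname{tr}A\ge0$,*
$$\partial_tw+\operatorname{div}(bw)\ge-\varepsilon'\lambda-C_1|Db-A\lambda|.$$

*Proof.* We use Alberti's averaged kernel (see [4]). Fix a smooth kernel $\phi_0$ and set
$$\phi_s(z)=e^{-s\operatorname{tr}A}\phi_0(e^{-sA}z),\qquad\phi=\frac1n\int_0^n\phi_s\,ds.$$
Since $\partial_s\phi_s=-(\operatorname{tr}A)\phi_s-Az\cdot D\phi_s$, we have
$$Az\cdot D\phi\le\phi_0/n,\qquad\int|z||D\phi|\,dz\le Ce^{2n}.$$

Let $E=Db-A\lambda$. The difference quotient in (3.1) is an average of translates of the measure $(Db)z=Az\,\lambda+Ez$. As $0\le\rho\le1$, for $0\le g\in C_c(\mathbb R^{d+1})$ we get
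$$\limsup_{\epsilon\to0}\iint g\,(R^\epsilon)^+\le\frac1n\int g\,d\lambda+Ce^{2n}\int g\,d|E|.$$
Moreover $(\operatorname{div}b)^-\le\sqrt d\,|E|$ and $-2/a\le\chi'\le0$. Hence
$$\partial_t\chi(\rho^\epsilon)+\operatorname{div}\big(b\chi(\rho^\epsilon)\big)=\chi'(\rho^\epsilon)R^\epsilon+\chi(\rho^\epsilon)\operatorname{div}b\ge-\tfrac2a(R^\epsilon)^+-\sqrt d\,|E|.$$
Choose $n=2/(a\varepsilon')$ and let $\epsilon\to0$. ∎

### 3.2. A model problem

A *model field* on $[t',t'']$ is a field $u(z,t)=\beta(z\cdot\nu,t)\,\xi$ with $|\xi|=|\nu|=1$, where $\beta(0,t)=0$ and $\partial_s\beta$ is continuous, bounded and nonnegative. Given $\Lambda\ge1$, we consider two cases:

* (I) $\xi\cdot\nu=0$ and $\int_{t'}^{t''}\big(\beta(2,t)-\beta(-2,t)\big)\,dt\le\Lambda$;
* (II) $\xi\cdot\nu\ge1/\Lambda$.

The next lemma says that a vacuum approximately transported by $u$ cannot leave a large ball free of vacuum.

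**Lemma 3.3.** *Given $a,\theta>0$ and $\Lambda\ge1$, there are $R,\delta>0$, depending only on $d,a,\theta,\Lambda$, with the following property. Let $u$ satisfy (I) or (II). Let $\hat\rho,\hat w$ be measurable, with values in $[0,1]$ and $\hat\rho\ge\frac a2(1-\hat w)$. Suppose that every Lipschitz $\varphi:\mathbb R^d\times[t',t'']\to[0,1]$ vanishing for $|z|\ge R$ satisfies, with $\ell=1+\|D_z\varphi\|_\infty$,*
$$\partial_t\varphi+u\cdot D_z\varphi\le0\ \text{ a.e.}\ \Longrightarrow\ \Big[\int\hat\rho\varphi\,dz\Big]_{t'}^{t''}\le\ell\delta,\tag{3.3}$$
$$\partial_t\varphi+u\cdot D_z\varphi\ge0\ \text{ a.e.}\ \Longrightarrow\ \Big[\int\hat w\varphi\,dz\Big]_{t'}^{t''}\ge-\ell\delta.\tag{3.4}$$
*If $\int_{B_R}\hat w(\cdot,t'')\le\delta$, then $\int_{B_1}\hat w(\cdot,t')\le\theta$.*

*Proof.* It suffices to find $\varphi$ admissible in (3.4), with $\varphi(\cdot,t')=1$ on $B_1$ and $\ell\le C(\Lambda)$. Indeed, then $\int_{B_1}\hat w(\cdot,t')\le(\ell+1)\delta$, and we take $\delta$ small. Let $\zeta(s)=\min\{1,(2-|s|)^+\}$.

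*Case (I).* Put $H(t)=\int_{t'}^t\big(\beta(2,\cdot)-\beta(-2,\cdot)\big)$, $R=\Lambda+4$ and
$$\varphi=\zeta\big(|z-(z\cdot\xi)\xi|\big)\,\zeta\big((|z\cdot\xi|-H(t))^+\big).$$
The first factor is constant along $u$. On its support $|z\cdot\nu|\le2$, so $|u|\le H'$. Hence the second factor is nondecreasing along $u$ there, as required.

*Case (II).* Put $\alpha=\xi\cdot\nu$ and use the volume-preserving coordinates
$$s=z\cdot\nu,\qquad z'=z-s\xi/\alpha\in\nu^\perp.$$
They satisfy $|z'|\le2\Lambda|z|$ and $|z|\le|z'|+\Lambda|s|$. Along $u$, the coordinate $z'$ is constant and $\dot s=\alpha\beta(s,t)$.

Let $P(s,t)$ be the value at time $t'$ of the solution of this scalar equation through $(s,t)$. Then $P$ is constant along $u$, $P(0,t)=0$, $0<\partial_sP\le1$, and $|P(s,t)|$ is nonincreasing in $t$. Set
$$\psi=\zeta\Big(\frac{|z'|}{2\Lambda}\Big),\qquad\Psi=\int_{\nu^\perp}\psi\,dz',\qquad s_0=\frac{20}a,\qquad R=4\Lambda+2\Lambda s_0,$$
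with $\Psi=1$ if $d=1$.

The function $\varphi_1=\psi\,\zeta(P/2)\,\zeta(s/s_0)$ is admissible in (3.3), because $s\beta(s,t)\ge0$. It has $\ell\le C(\Lambda)$, and $\int\hat\rho\varphi_1\le8\Psi$ at time $t'$. If $P(s_0,t'')\le2$, then $\varphi_1(\cdot,t'')=\psi$ for $0\le s\le s_0$, so that
$$10\Psi-\frac a2\delta=\frac a2(s_0\Psi-\delta)\le\int(\hat\rho\varphi_1)(z,t'')\,dz\le8\Psi+\ell\delta .$$
This is false for small $\delta$. So $P(s_0,t'')>2$, and likewise $P(-s_0,t'')<-2$.

By monotonicity, $|P(s,t)|>2$ for $|s|\ge s_0$ and all $t\in[t',t'']$. Therefore $\varphi=\psi\,\zeta(P)$ vanishes for $|z|\ge R$, is constant along $u$, and has the required properties. ∎

### 3.3. Absence of grazing

**Theorem 3.4.** *Let $\eta$ be a regular flow of a BV field. Let $\mathcal O\subset\mathbb R^d\times[0,T]$ be a relatively open set avoided by the graph of $\eta$-almost every curve. Then, for every $\theta>0$,*
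$$\lim_{r\to0}\ \eta\Big\{\gamma:\sup_{0\le t\le T}\Theta_r^{\mathcal O}(\gamma(t),t)>\theta\Big\}=0.$$

*Proof.* Fix $a,\varepsilon\in(0,1)$ and $L>0$. For $A\in\mathcal R$ put
$$\varsigma_A=|\Xi-A|\,\lambda+(|\nabla b|-L)^+\mathcal L^{d+1},$$
so that $|Db-A\lambda|\le L\mathcal L^{d+1}+\varsigma_A$.

Let $\mathcal T$ be the set, of full measure, of Lebesgue points of $t\mapsto\rho(\cdot,t)\in L^1$. Given $h>0$, choose $t_0$ so that $t_j=t_0+jh\in\mathcal T$ for all $j\in\mathbb Z$. Tile $\mathbb R^d$ by cubes $Q$ of side $h$. For a cell $Z=Q\times I$ with $I=[t_j,t_{j+1}]$, define:

* $U_Z$, the open $(M+2)h$-neighbourhood of $Z$;
* $\Gamma_Z$, the set of curves with $\gamma(t_j)\in Q$ and $\rho(\gamma(t),t)\ge a$ at both endpoints of $I$;
* $F_Z^r$, the set of $\gamma\in\Gamma_Z$ with $\Theta^{\mathcal O}_r(\gamma(t'),t')>\theta$ for some $t'\in(t_j,t_{j+1})\cap(0,T)$.

By lower semicontinuity, we can always take $t'\in\mathcal T$. The overlap of the sets $U_Z$ is bounded by some $n_0=n_0(d,M)$.

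We claim that there is $C_2=C_2(d,a,\theta,\varepsilon)$ such that, if $C_2Lh\le1$,
$$\limsup_{r\to0}\eta(F_Z^r)\le2\varepsilon\lambda(U_Z)+C_2\,\varsigma_A(U_Z)\qquad\text{for all }Z\text{ and all }A\in\mathcal R.\tag{3.5}$$

*Step 1: zero trace, or trace bounded away from zero and positive.* Let $A=\xi\otimes\nu$. Assume either that $\operatorname{tr}A=0$, in which case we set $\Lambda=8/\varepsilon$, or that $\operatorname{tr}A\ge1/\Lambda$ for a given $\Lambda\geq1$. We prove (3.5) with $\varepsilon$ in place of $2\varepsilon$ and with a constant that also depends on $\Lambda$.

Take $R,\delta$ from Lemma 3.3, set $\varepsilon'=\varepsilon\delta/(4|B_R|)$, and take $C_1$ from Lemma 3.2. Put
$$E=Db-A\lambda,\qquad\omega=\varepsilon'\lambda+C_1|E|.$$
Let $r\le h/R$. A star denotes a space-time mollification of radius less than $h$, so fine that $\|b-b^*\|_{L^1}\le r^2$. For an integral curve $\gamma\in\Gamma_Z$ define
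$$\hat\rho(z,t)=\rho(\gamma(t)+rz,t),\qquad\hat w=\chi(\hat\rho),\qquad \hat b(z,t)=\frac{b(\gamma(t)+rz,t)-b(\gamma(t),t)}r,$$
$$\beta(s,t)=\int_0^s\lambda^*(\gamma(t)+rs'\nu,t)\,ds',\qquad u(z,t)=\beta(z\cdot\nu,t)\,\xi .$$
Then $u$ is a model field. We measure the error by
$$\mathcal E(\gamma)=\int_I\int_{B_R}|\hat b-u|\,dz\,dt+r^{-d}\omega\{(x,t):t\in I,\ |x-\gamma(t)|\le Rr\}.$$

Test the continuity equation and Lemma 3.2 with $r^{-d}\varphi((x-\gamma(t))/r,t)$ between two times of $\mathcal T\cap I$. This shows that (3.3) and (3.4) hold between these times whenever $\mathcal E(\gamma)\le\delta$.

To estimate $\mathcal E$, write $z=s\nu+z^\perp$ with $z^\perp\perp\nu$. We have $Db^*=A\lambda^*+E^*$, $A\nu=\xi$ and $Az^\perp=0$. Integrating first along $\nu$ and then along $z^\perp$, and omitting $t$, we find
$$\begin{aligned}\hat b-u={}&\frac{(b-b^*)(\gamma+rz)-(b-b^*)(\gamma)}r\\&+\int_0^1E^*(\gamma+r\vartheta s\nu)\,s\nu\,d\vartheta+\int_0^1E^*(\gamma+rs\nu+r\vartheta z^\perp)\,z^\perp\,d\vartheta .\end{aligned}$$
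Since $\rho\le1$, every positive measure $\varsigma$ satisfies, for $|y|\le h$,
$$\int_{\Gamma_Z}\int_I\varsigma^*(\gamma(t)+y,t)\,dt\,d\eta\le\varsigma(U_Z),\tag{3.6}$$
and also
$$\int_{\Gamma_Z}r^{-d}\varsigma\{(x,t):t\in I,\ |x-\gamma(t)|\le Rr\}\,d\eta\le|B_R|\,\varsigma(U_Z).$$

Now use $|E|\le L\mathcal L^{d+1}+\varsigma_A$ and set $C_3=(2R+C_1)|B_R|$. We obtain $\mathcal E\le C_3Lh+\mathcal E'$, where $\mathcal E'\ge0$ and
$$\int_{\Gamma_Z}\mathcal E'\,d\eta\le\varepsilon'|B_R|\lambda(U_Z)+C_3\,\varsigma_A(U_Z)+2|B_R|\,r .$$
If $C_3Lh\le\delta/2$, Markov's inequality gives
$$\eta\{\gamma\in\Gamma_Z:\mathcal E(\gamma)>\delta\}\le\frac\varepsilon2\lambda(U_Z)+\frac{2C_3}\delta\,\varsigma_A(U_Z)+O(r).$$

When $\operatorname{tr}A=0$, inequality (3.6) shows that (I) fails on a set of curves of measure at most $4\lambda(U_Z)/\Lambda=\frac\varepsilon2\lambda(U_Z)$.

Finally, for almost every $\gamma\in\Gamma_Z$, the point $\gamma(t_{j+1})$ is a Lebesgue point of $\rho(\cdot,t_{j+1})$ with value at least $a$. So the curves with $\int_{B_R}\hat w(\cdot,t_{j+1})>\delta$ have measure tending to zero with $r$.

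Outside these three sets, Lemma 3.3 with $t''=t_{j+1}$ gives $\int_{B_1}\hat w(\cdot,t')\le\theta$ for every $t'\in\mathcal T\cap(t_j,t_{j+1})$. Since $w(\cdot,t')=1$ on $\mathcal O(t')$, such a curve is not in $F^r_Z$. This proves Step 1, with constant $2C_3/\delta$.

*Step 2: all matrices.* Let $C_2^0$ be the constant obtained for zero trace, and take $\Lambda=\max\{2,2C_2^0/\varepsilon\}$. Step 1 covers $\operatorname{tr}A\ge1/\Lambda$. It also covers $\operatorname{tr}A\le-1/\Lambda$ after reversing time. Indeed, this changes the signs of $b$, $\Xi$ and $A$, and the lower bound on $\rho$ was imposed at both endpoints of $I$.

If $|\operatorname{tr}A|<1/\Lambda$, replace $\xi$ by its normalized projection on $\nu^\perp$. This gives $A'\in\mathcal R$ with zero trace and $|A-A'|\le2/\Lambda$. Hence $C_2^0\varsigma_{A'}\le C_2^0\varsigma_A+\varepsilon\lambda$, and (3.5) follows.

*Step 3: summation.* Let $g$ be a continuous, compactly supported matrix field. For each cell choose $y_Z\in Z$ and a matrix $A_Z\in\mathcal R$ nearest to $g(y_Z)$. Since $\Xi\in\mathcal R$, we have $|\Xi-A_Z|\le2|\Xi-g(y_Z)|$. Thus
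$$\limsup_{h\to0}\sum_Z\min_{A\in\mathcal R}\int_{U_Z}|\Xi-A|\,d\lambda\le2n_0\int|\Xi-g|\,d\lambda .$$
As $g$ is arbitrary, the left side is zero.

For each $h$, only finitely many cells matter. Sum (3.5) over them, add the curves of Lemma 3.1, and let $h\to0$. The upper limit of the quantity in the statement is at most
$$C_0a^{1/(2d)}+2n_0\varepsilon\lambda(\mathbb R^{d+1})+n_0C_2\iint(|\nabla b|-L)^+ .$$
Let $L\to\infty$, then $\varepsilon\to0$, then $a\to0$. ∎

**Theorem 3.5.** *Let $\eta$ be a regular flow of a BV field and let $\mathcal S$ be a thick sink. Then $\tau=\tau^\circ$ $\eta$-almost everywhere.*

*Proof.* Fix $s\in(0,T]$. Apply Theorem 3.4 on $[0,s]$ to the restriction of $\eta$ to $\{\tau^\circ>s\}$, with $\mathcal O=\mathcal S^\circ\cap\{t\le s\}$. Along some sequence $r_k\to0$, almost every such curve satisfies
$$\sup_{t\le s}\Theta^{\mathcal S^\circ}_{r_k}(\gamma(t),t)\to0.$$
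Up to time $s$, its graph can then meet $\mathcal S$ only in the exceptional set of Definition 2.3. Almost every curve avoids that set, by Lemma 2.2(3). So $\eta\{\tau\le s<\tau^\circ\}=0$. Taking all rational $s$ and $s=T$ gives the result. ∎

## 4. The continuity equation for a crowd

As in [6], let $\mathcal G$ be the set of positive measures on $\mathbb R^d$ with finite first moment and mass at most $G$. It carries the distance
$$\mathcal W(\mu,\mu')=\sup\Big\{\int\varphi\,d(\mu-\mu'):\varphi\in C_c,\ \|\varphi\|_\infty\le1,\ \operatorname{Lip}\varphi\le1\Big\},$$
which metrizes narrow convergence. The initial measure $m_0\in\mathcal G$ has a bounded density with compact support.

### 4.1. The equation with a given field and a given sink

Let $\tilde m_0$ be the restriction of $m_0$ to $\mathbb R^d\setminus\mathcal S(0)$. Unlike the definition in [6], the following one does not refer to the flow.

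**Definition 4.1.** A *weak solution* is a curve $\mu\in C^0([0,T],\mathcal G)$ with uniformly bounded densities such that:

* $\mu(0)=\tilde m_0$, and $\mu(t)(\mathcal S(t))=0$ for all $t$;
* for some finite positive measure $\sigma$ on $\mathcal S\cap\{t<T\}$ and all $\varphi\in C_c^\infty(\mathbb R^d\times[0,T))$,
$$\int\varphi(\cdot,0)\,d\tilde m_0+\int_0^T\!\!\int(\partial_t\varphi+b\cdot D_x\varphi)\,d\mu(t)\,dt=\int\varphi\,d\sigma.\tag{4.1}$$

**Lemma 4.2.** *Let $\eta$ be a measure on curves of $\Gamma$ contained in a ball $B$, with $e_t\#\eta\le K\mathcal L^d$ for all $t$. Set*
$$\varpi_{\mathcal S}(t,r)=\mathcal L^d\{x\in B:\operatorname{dist}((x,t),\partial\mathcal S)\le(1+M)r\}.$$
*Then $\eta\{\mathbb 1_{\{\tau\le t\}}\ne\mathbb 1_{\{\tau\le t'\}}\}\le K\varpi_{\mathcal S}(t,|t-t'|)$. If $\mathcal S$ is thick, then $\varpi_{\mathcal S}(t,r)\to0$ as $r\to0$, for every $t$.*

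*Proof.* If the indicators differ, then $\tau$ is positive and lies between $t$ and $t'$. So $(\gamma(\tau),\tau)\in\partial\mathcal S$, and this point is within $(1+M)|t-t'|$ of $(\gamma(t),t)$. The last assertion follows from (2.1), because $\partial\mathcal S$ is closed. ∎

We use the untangling theorem of Bianchini and Bonicatto [8] in the following form: *a regular flow of a BV field is concentrated on a set of curves with pairwise disjoint graphs.* The times $0$ and $T$ are included by prolonging the field and the curves as in Section 3.

In particular, almost every curve is determined by its initial point. The same holds for the sum of two regular flows, so a regular flow is determined by its initial law. When $\operatorname{div}b\ge-\kappa$, Lemma 2.2(2) therefore defines $\Phi(x,\cdot)$ and $t_x=\tau(\Phi(x,\cdot))$ for $m_0$-almost every $x$.

**Theorem 4.3.** *Let $b$ be a BV field with $\operatorname{div}b\ge-\kappa$ and let $\mathcal S$ be a thick sink. Then (1.1) is the unique weak solution.*

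*Proof.* Let $\eta$ be the regular flow starting from $\tilde m_0$. The curve (1.1) has bounded densities, gives no mass to the sink, and is continuous by Lemma 4.2. Integrating $\frac d{dt}\varphi(\gamma(t),t)$ over $[0,\tau\wedge T]$ gives (4.1), where $\sigma$ is the law of $(\gamma(\tau),\tau)$ on $\{\tau<T\}$.

Conversely, let $\mu$ be a weak solution. By the continuity of $\mu$, the measure $\sigma$ charges no time slice. We store the absorbed mass in an extra variable $y\in\mathbb R$, setting
$$\hat\mu(t)=\mu(t)\otimes\delta_0+\int_{\{s<t\}}\delta_{(x,\,t-s)}\,d\sigma(x,s).$$
By (4.1), $\hat\mu$ is a narrowly continuous solution of the conservative continuity equation for the bounded field equal to $(b,0)$ on $\{y\le0\}$ and to $(0,1)$ on $\{y>0\}$. By the superposition principle [5, Theorem 8.2.1], the measures $\hat\mu(t)$ are the time marginals of a measure on integral curves $(\gamma,y)$ of this field.

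Along these curves $y(t)=(t-\tau^*)^+$ for some $\tau^*\in[0,T]$, and $\mu(t)$ is the law of $\gamma(t)$ on $\{\tau^*\ge t\}$. On $\{\tau^*<T\}$, the point $(\gamma(\tau^*),\tau^*)=(\gamma(T),T-y(T))$ has law $\sigma$. Hence, almost everywhere,
$$\tau(\gamma)\le\tau^*\quad\text{or}\quad\tau^*=T.\tag{4.2}$$

Fix $s\in(0,T]$. The curves with $\tau^*\ge s$, stopped at time $s$, form a regular flow $\eta^s$ of the BV field $b\,\mathbb 1_{\{t\le s\}}$. Almost all of them lie outside $\mathcal S$ at time $s$ and at all earlier rational times. So $\tau^\circ\ge s$ and $\tau\neq s$ for the stopped curves, and Theorem 3.5 gives $\tau>s$. Together with (4.2), this yields $\{\tau^*\ge s\}=\{\tau>s\}$ up to a null set.

Now apply untangling to the sum of $\eta^s$ and of $\eta$ stopped at $s$, for rational $s$. It shows that $\gamma=\Phi(\gamma(0),\cdot)$ on $[0,\tau^*]$ almost everywhere. By (4.2), $\tau(\gamma)=t_{\gamma(0)}$. Hence $\mu(s)$ is given by (1.1). ∎

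### 4.2. Dependence on the measure, and sources

We now consider $N$ targets and the labels $p\in\mathcal I=\{0,1\}^N$ of [6]. To each $\mu=(\mu_p)\in X:=C^0([0,T],\mathcal G)^{\mathcal I}$ are associated fields $b_p[\mu]$ and closed sets $\mathcal S_1[\mu],\dots,\mathcal S_N[\mu]$. If $\tau_j$ is the arrival time of a curve at $\mathcal S_j[\mu]$, its label $q(t)$ is given by $q^j(t)=\mathbb 1_{\{\tau_j\le t\}}$.

**Definition 4.4.** A *solution* is an element $\mu\in X$ for which there is a measure $\eta$ on $\Gamma$, with $e_0\#\eta=m_0$ and uniformly bounded densities $e_t\#\eta$, such that
$$\gamma'(t)=b_{q(t)}[\mu](\gamma(t),t)\quad\text{for a.e. }t,\text{ for }\eta\text{-a.e. }\gamma,\tag{4.3}$$
$$\mu_p(t)=e_t\#\big(\mathbb 1_{\{q(t)=p\}}\,\eta\big)\quad\text{for all }p\text{ and }t.\tag{4.4}$$

Let $\sigma_{pp'}$ be the law of the space-time point at which the label jumps from $p$ to $p'$. Integrating test functions along the curves shows that a solution satisfies, in distributions on $\mathbb R^d\times(0,T)$, the system with sinks and sources
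$$\partial_t\mu_p+\operatorname{div}(b_p[\mu]\mu_p)=\sum_{p'\ne p}(\sigma_{p'p}-\sigma_{pp'}).$$

Our hypotheses are the following.

**(H1)** Each $b_p[\mu]$ is a BV field with $|b_p[\mu]|\le M$ and $\operatorname{div}b_p[\mu]\ge-\kappa$, for fixed $M,\kappa\ge0$. The map $\mu\mapsto b_p[\mu]$ is continuous into $L^1_{\rm loc}$.

**(H2)** Each $\mathcal S_j[\mu]$ is thick, and $\sup_\mu\varpi_{\mathcal S_j[\mu]}(t,r)\to0$ as $r\to0$, for each $t$ and each ball $B$. Whenever $\mu^i\to\mu$, cluster points of sequences $y_i\in\mathcal S_j[\mu^i]$ lie in $\mathcal S_j[\mu]$, and each compact subset of $\mathcal S_j[\mu]^\circ$ lies in $\mathcal S_j[\mu^i]$ for large $i$.

**(H3)** There is $r_0>0$ such that, if $p$ and $p'$ differ only in the $j$-th entry, then $b_p[\mu]=b_{p'}[\mu]$ within distance $r_0$ of $\mathcal S_j[\mu]$.

For a sink that does not depend on $\mu$, (H2) says only that it is thick. No uniform bound on the BV norms is required.

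**Theorem 4.5.**

1. *Let one field $b[\mu]$ and one sink $\mathcal S[\mu]$, depending on $\mu\in C^0([0,T],\mathcal G)$, satisfy (H1) and (H2). Then the map $\mu\mapsto\tilde\mu$ of (1.1) has a fixed point in $C^0([0,T],\mathcal G)$.*
2. *Under (H1), (H2) and (H3), the problem with $N$ targets has a solution.*

*Proof.* Part (1) follows from part (2) with $N=1$, sink $\mathcal S[\mu_0]$ and $b_0=b_1=b[\mu_0]$, for which (H3) is automatic. We prove (2).

Take $t_k=kT/n$ with $(1+M)T/n<r_0$. If $q^j(t)\ne q^j(t_k)$ for some $t\in[t_k,t_{k+1}]$, then $(\gamma(t),t)$ is within $r_0$ of $\mathcal S_j[\mu]$. Changing one entry at a time, (H3) gives
$$b_{q(t)}[\mu](\gamma(t),t)=b_{q(t_k)}[\mu](\gamma(t),t)\qquad\text{on }[t_k,t_{k+1}].\tag{4.5}$$

Put $K=2^{Nn}e^{\kappa T}\|m_0\|_\infty$. Let $\mathcal F[\mu]$ be the convex set of measures $\eta$ that satisfy (4.3), $e_0\#\eta=m_0$ and $e_t\#\eta\le K\mathcal L^d$ for all $t$. Let $\Pi(\mu)$ be the convex set of the corresponding right-hand sides of (4.4). A solution is obtained from any $\mu\in\Pi(\mu)$.

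*The set $\Pi(\mu)$ is nonempty.* Suppose that $\eta$ has been constructed up to time $t_k$. Split it according to the value $p$ of $q(t_k)$. Continue each part by a regular flow of $b_p[\mu]$ from Lemma 2.2(2), gluing the two measures along their common marginal at $t_k$. Each step multiplies the density bound by at most $2^Ne^{\kappa T/n}$. By (4.5), the resulting measure belongs to $\mathcal F[\mu]$.

*The values of $\Pi$ lie in a compact set.* All curves stay in a fixed closed ball $B$. By Lemma 4.2, every $\tilde\mu\in\Pi(\mu)$ satisfies
$$\mathcal W(\tilde\mu_p(t),\tilde\mu_p(t'))\le GM|t-t'|+K\sum_j\sup_{\mu'}\varpi_{\mathcal S_j[\mu']}(t,|t-t'|).$$
Let $\mathcal K$ be the set of elements of $X$ supported in $B$ that satisfy these inequalities. It is a convex subset of a normed space. It is compact by (H2) and the Ascoli–Arzelà theorem.

*The graph of $\Pi$ is closed.* Let $\mu^i\to\mu$, and let $\tilde\mu^i\in\Pi(\mu^i)$, generated by $\eta_i$, converge to $\tilde\mu$. Split $\eta_i=\sum_{\mathbf p}\eta_i^{\mathbf p}$ according to the string $\mathbf p=(q(t_0),\dots,q(t_{n-1}))$.

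By (4.5), $\eta_i^{\mathbf p}$ is a regular flow of the BV field $b_{\mathbf p}[\mu^i]$ that equals $b_{\mathbf p_k}[\mu^i]$ on $[t_k,t_{k+1})$. By Lemma 2.2(1), along a subsequence it converges to a regular flow $\eta^{\mathbf p}$ of $b_{\mathbf p}[\mu]$. Thus $\eta_i\to\eta:=\sum_{\mathbf p}\eta^{\mathbf p}$, with $e_0\#\eta=m_0$ and $e_t\#\eta\le K\mathcal L^d$. Theorem 3.5, applied to each $\eta^{\mathbf p}$, gives $\tau_j=\tau_j^\circ$ $\eta$-almost everywhere for the sinks $\mathcal S_j[\mu]$.

Fix $t$ and $j$. By this equality and (2.1), the graph over $[0,t]$ of $\eta$-almost every $\gamma$ either misses $\mathcal S_j[\mu]$ or meets its interior. In both cases (H2) implies that, whenever $\gamma_i\to\gamma$, the label $q^j(t)$ of $\gamma_i$ for $\mu^i$ eventually equals that of $\gamma$ for $\mu$.

By the extended continuous mapping theorem [10, Theorem 5.5], the joint laws of the curve and of its labels at finitely many times converge. At the times $t_k$, this shows that $\eta^{\mathbf p}$ is the part of $\eta$ with string $\mathbf p$. So $\eta\in\mathcal F[\mu]$, by (4.5). At an arbitrary time $t$, it shows that $\tilde\mu_p(t)=e_t\#(\mathbb 1_{\{q(t)=p\}}\eta)$. Hence $\tilde\mu\in\Pi(\mu)$.

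A map from a nonempty compact convex subset of a normed space to its nonempty convex subsets has a fixed point if its graph is closed [16]. Applying this to $\Pi$ on $\mathcal K$ ends the proof. ∎

**Remark 2.** The fields of [6, Theorem 4.5] satisfy (H1), and a region bounded by a compact $C^1$ hypersurface is thick. So Theorem 4.5(1) contains that result and removes its hypothesis on the arrival time.

### 4.3. The optimal feedback as a field

Hypothesis (H1) admits the discontinuous fields anticipated in [6, Remark 1]. Consider the optimal stopping problem
$$V[\mu](x,t)=\inf_{\alpha\in L^2,\ s\in[t,T]}\Big\{\int_t^s\Big(\tfrac12|\alpha(r)|^2+F[\mu](y(r),r)\Big)dr+\psi(y(s),s)\Big\},$$
where $y'=\alpha$ and $y(t)=x$.

**Corollary 4.6.** *Let $F[\mu]$ and $\psi$ be bounded and continuous, and let them be Lipschitz and semiconcave in $x$ uniformly in $t$ and $\mu$. Let $\mu\mapsto F[\mu]$ be continuous in the uniform norm. Then, for every prescribed thick sink, the map (1.1) with $b[\mu]=-D_xV[\mu]$ has a fixed point.*

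*Proof.* For fixed $(\alpha,s)$, the trajectory depends on $x$ by translation. So $V[\mu](\cdot,t)$ is an infimum of uniformly Lipschitz and uniformly semiconcave functions, and $|D_xV|\le C$, $D_x^2V\le C\,\mathrm{Id}$. Hence $b[\mu]$ is a BV field with divergence at least $-dC$.

Moreover $\|V[\mu]-V[\mu']\|_\infty\le T\|F[\mu]-F[\mu']\|_\infty$. Uniform convergence of uniformly semiconcave functions implies almost everywhere convergence of their gradients. Thus (H1) holds and Theorem 4.5(1) applies. ∎

## 5. Three problems without a solution

Each example violates one hypothesis of Theorem 4.5 and has no solution in the sense of Definition 4.4. The first two have a single field and a single constant sink, and $\mu$ denotes the surviving mass.

### 5.1. A field just outside BV

We adapt Depauw's construction [14], which was used near a boundary in [13]. Let $d=3$ and $g(y)=\operatorname{sgn}\sin(2\pi y)$. We define a sign $v$ and a direction $c$ on $\{x_3>0\}$. For $x_3>1$, put $v=g(x_1)$ and $c=e_3$.

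In the slab $2^{-k-1}<x_3\le2^{-k}$, $k\ge0$, let $(i,j)=(1,2)$ for even $k$ and $(i,j)=(2,1)$ for odd $k$. Split the slab into two horizontal halves, and let $s$ be the depth below the top of the half considered. With $\iota=\mathbb 1_{\{g(2^{k+1}x_j)<0\}}$ and $\iota'=\mathbb 1_{\{g(2^kx_i)<0\}}$, put
$$\begin{aligned}v&=g\big(2^k(x_i+2s\iota)\big),&c&=e_3+2\iota\,e_i&&\text{in the upper half},\\ v&=g(2^kx_i)\,g\big(2^{k+1}(x_j+s\iota')\big),&c&=e_3+\iota'e_j&&\text{in the lower half}.\end{aligned}$$
Going down the slab, $v$ passes from $g(2^kx_i)$ to $g(2^kx_i)g(2^{k+1}x_j)$ and then to $g(2^{k+1}x_j)$. So its values match at all interfaces.

Let $\bar b=vc$ for $x_3>0$ and $\bar b=0$ otherwise. This bounded field is divergence free in each half slab. Its vertical component $v$ tends weakly to zero as $x_3\to0$, so it is divergence free on $\mathbb R^3$. On bounded sets, each slab carries variation $O(1)$. Hence $\|\bar b(\cdot+z)-\bar b\|_{L^1}\le C|z|\log(1/|z|)$ locally, for small $z$, and $\bar b$ belongs to every $W^{\alpha,1}_{\rm loc}$ with $\alpha<1$.

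Inside a half slab, $v$ is constant along integral curves. Near an interface, it is locally constant away from countably many lines, which a regular flow avoids by Lemma 2.2(3). Thus almost every curve keeps its vertical speed $\pm1$ while $x_3>0$.

Take the sink $\{x_3\le0\}$, $T=3$, $m_0=\mathbb 1_{[0,1]^2\times[1,2]}$ and
$$b[\mu]=\bar b(\cdot-\epsilon e_3),\qquad\epsilon=|1-\mu(T)(\mathbb R^3)|.$$
For a solution, $\epsilon$ is the absorbed mass. If $\epsilon=0$, half of the mass reaches the sink. If $\epsilon>0$, the field vanishes on $\{x_3\le\epsilon\}$ and no mass reaches it. So there is no solution.

### 5.2. A sink that is almost thick

Let $d=2$ and $\pi_\epsilon(x)=x_2-\epsilon x_1$. In the spirit of Perron tree constructions (see [17]), consider
$$E=\Big\{\sum_{n\ge1}\omega_n2^{-n}(n,1):\omega_n\in\{0,1\}\Big\}\subset[0,2]\times[0,1].$$
Then $\pi_0E=[0,1]$. For $0<\epsilon\le1/8$ and $k=\lfloor1/\epsilon\rfloor$, the set $\pi_\epsilon E$ is covered by $2^k$ intervals of length
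$$\sum_{n>k}2^{-n}|1-\epsilon n|\le2\epsilon\,2^{-k}.$$

Let $S$ be the union of $E$ and of the closed discs of radius $2^{-n}/(20n^2)$ centred at the $2^n$ partial sums of order $n$, for all $n\ge1$. This compact set is the closure of its interior. The projections of the discs have total length less than $1/4$. Therefore
$$\mathcal L^1(\pi_0S)\ge1,\qquad\mathcal L^1(\pi_\epsilon S)\le\tfrac12\quad\text{for }0<\epsilon\le\tfrac18.$$

Every point of $E$ is within $(n+3)2^{-n}$ of a centre of order $n$, and all centres belong to $E$. It follows that
$$\mathcal L^2(S^\circ\cap B_r(x))\ge c\,r^2|\log r|^{-6}\qquad\text{for all }x\in S\text{ and small }r.$$

Take $T=5$, $m_0=\mathbb 1_{[-2,-1]\times[-3,3]}$ and the constant field
$$b[\mu]=(1,\epsilon),\qquad\epsilon=\min\big\{\tfrac18,\big(\tfrac{11}2-\mu(T)(\mathbb R^2)\big)^+\big\}.$$
An agent is absorbed exactly when $\pi_\epsilon(x)\in\pi_\epsilon S$, so the absorbed mass is $\mathcal L^1(\pi_\epsilon S)$. A solution would satisfy $\epsilon=\min\{\frac18,(\mathcal L^1(\pi_\epsilon S)-\frac12)^+\}$, which is impossible.

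### 5.3. A source that concentrates the mass

Let $d=1$, $N=2$, $T=2$ and $m_0=\mathbb 1_{[0,1]}$, with targets $(-\infty,0]$ and $[2,\infty)$. Put $m=\mu_{(1,1)}(T)(\mathbb R)$ and
$$b_p=-1\ \text{ if }p^1=0,\qquad b_p=(2-m)\,\mathbb 1_{\{t>1\}}\ \text{ if }p^1=1.$$
Hypotheses (H1) and (H2) hold, and (H3) does not. At time $1$ the whole mass is at the origin. It then reaches the second target if and only if $m=0$. So there is no solution, even if singular measures are allowed.

## 6. Conclusion

The existence theorem of [6] needs no hypothesis on the arrival time. It holds for bounded BV fields with divergence bounded from below and for thick sinks, and it extends to sinks and sources under (H3). The examples show that BV cannot be replaced by the spaces $W^{s,1}$ with $s<1$, that the density of the sink cannot be allowed to decay like $|\log r|^{-6}$, and that (H3) cannot simply be dropped.

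We have not addressed uniqueness for the nonlinear problem. Corollary 4.6 couples the crowd to the value function through the field, while the sink remains prescribed. In the full game of [6] the sink is the contact set $\{V=\psi\}$, which need not satisfy (H2), so the existence of that equilibrium is not settled here.
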